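# The price of syntax independence in approximating autoepistemic logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kripke-Kleene and well-founded semantics of Denecker, Marek and Truszczyński approximate skeptical autoepistemic reasoning within the class $\Delta_2^P$, but their conclusions can change when a theory is replaced by an equivalent one. We determine the cost of removing this dependence while keeping soundness and all the conclusions. Consider finite propositional theories without nested modalities, stored with shared subformulas. For either semantics, separating the modal literals obtainable from *some* equivalent theory from those that are not skeptical consequences is complete for the promise version of the symmetric alternation class $S_2^P$. Hence any syntax-independent improvement in $\Delta_2^P$ would imply exponential circuit lower bounds for $\mathrm E^{\mathrm{NP}}$. On the other hand, for these theories such an improvement exists in $\Delta_2^P/\mathrm{poly}$ and, under a standard circuit hardness hypothesis, in $\Delta_2^P$. Each of three further demands makes every such improvement hard for the second level of the polynomial hierarchy: that its answers come from a belief pair, that it handle nested modalities, or that it be unaffected by definitions of new atoms.

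## 1 INTRODUCTION

Autoepistemic logic [Moo85] and default logic [Rei80] describe agents who draw conclusions from what they do not know. Skeptical reasoning in both is $\Pi_2^P$-complete [Got92]. Denecker, Marek and Truszczyński [DMT00] placed the two logics in one framework of operators on *belief pairs*. It supplies two sound approximations computable in $\Delta_2^P$: the Kripke-Kleene semantics for expansions, and the well-founded semantics for extensions. Two questions arise when one tries to improve them.

The first concerns syntax. The theories $\{p\}$ and $\{Kp\supset p,\ \neg Kp\supset p\}$ are propositionally equivalent. Both approximations derive $Kp$ from the first, and neither derives it from the second (compare [DMT11]). The *ultimate* approximation of [DMT02] removes this defect, and for logic programs its Kripke-Kleene and well-founded fixpoints are in $\Delta_2^P$. That bound does not transfer to the lattice of possible-world structures, whose height is exponential. Moreover, a lower bound for one semantics would leave the question open, since a more informative semantics may be easier to compute. Can *any* sound improvement be both independent of syntax and cheaper than exact reasoning?

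The second question concerns belief pairs themselves. They are too coarse for some simple theories consisting of definitions, and richer approximations have been proposed for this reason [BVD16, VBD25]. What do such changes gain or cost computationally?

We address both questions with bounds that apply to all improvements at once. The relevant class is symmetric alternation, $S_2^P$, introduced by Canetti [Can96] and by Russell and Sundaram [RS98]. Our results are as follows.

1. For theories without nested modalities, stored with shared subformulas, soundly recovering the conclusions of all equivalent theories is complete for promise-$S_2^P$ (Theorem 4.5). The lower bound needs only propositional rewritings. A solution in $\Delta_2^P$ would imply circuit lower bounds or, without sharing, formula lower bounds (Theorem 3.4).
2. For the same theories there is a zero-error randomized solution with an NP oracle. There is also a fully syntax-independent solution in $\Delta_2^P/\mathrm{poly}$, and one in $\Delta_2^P$ under a hardness hypothesis (Theorem 5.2).
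3. A syntax-independent improvement is $\Sigma_2^P$-hard if its answers come from a belief pair. It is $\Pi_2^P$-hard if it handles modal depth two or admits definitions (Theorem 6.1).

Thus, unless the polynomial hierarchy collapses, cheap syntax-independent improvements exist, but only outside the framework of belief pairs.

The main construction is a one-round game that replaces the entire fixpoint computation for an unknown, possibly very large, equivalent theory. It uses the groundedness of stable fixpoints, due to Bogaerts, Vennekens and Denecker [BVD15]. To solve the game we adapt Cai's proof that $S_2^P\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ [Cai07]. The closest completeness result we know is that of Fortnow, Impagliazzo, Kabanets and Umans [FIKU08], for approximating the value of a succinct zero-sum game.

## 2 PRELIMINARIES

A *theory* is a finite set of modal formulas over a finite set $\mathit{At}$ of atoms, which is part of the input. The primitive connectives are $\neg,\wedge,\vee,K$, and constants are allowed. A formula or theory is *flat* if no $K$ occurs in the scope of another. Konolige's translations of default theories [Kon88] are flat. Unless stated otherwise, identical subformulas are stored once, so a propositional formula is a Boolean circuit.

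We recall the definitions of [DMT00]. Let $\mathcal A$ be the set of interpretations of $\mathit{At}$. A *structure* is a subset of $\mathcal A$. A *belief pair* $(P,S)$ is a pair of structures, and it is *consistent* if $S\subseteq P$. We write $(P,S)\preceq_{kn}(P',S')$ if $P'\subseteq P$ and $S\subseteq S'$.

The truth function $\mathcal H^2_{(P,S),I}$ evaluates atoms by $I$ and treats $\wedge,\vee$ classically. It makes $\neg\varphi$ true iff $\mathcal H^2_{(S,P),I}(\varphi)=\mathbf f$. It makes $K\varphi$ true iff $\mathcal H^2_{(P,S),J}(\varphi)=\mathbf t$ for all $J\in P$. Put
$$\mathcal D^u_T(P,S)=\mathcal D^l_T(S,P)=\{I:\mathcal H^2_{(P,S),I}(T)=\mathbf t\},\qquad \mathcal D_T=(\mathcal D^l_T,\mathcal D^u_T).$$
So in $\mathcal D^l_T(P,S)$, positive occurrences of $K$ range over $S$.

Moore's operator is $D_T(Q)=\mathcal D^l_T(Q,Q)$, and its fixpoints are the *expansions* of $T$. We call $Q$ a *model* of $T$ if $Q\subseteq D_T(Q)$. The operator $\mathcal D_T$ is $\preceq_{kn}$-monotone. Hence
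$$S\subseteq Q\subseteq P\quad\text{implies}\quad \mathcal D^u_T(P,S)\subseteq D_T(Q)\subseteq\mathcal D^l_T(P,S).\tag{1}$$
Let $D^{st}_T(S)$ be the $\subseteq$-greatest fixpoint of $\mathcal D^l_T(\cdot,S)$. By the theorem of Tarski and Knaster,
$$X\subseteq\mathcal D^l_T(X,S)\quad\text{implies}\quad X\subseteq D^{st}_T(S).\tag{2}$$
The fixpoints of $D^{st}_T$ are the *extensions* of $T$. Finally, $\mathcal D^{st}_T(P,S)=(D^{st}_T(S),D^{st}_T(P))$.

We use the following facts from [DMT00]. The iterates of $\mathcal D_T$ and $\mathcal D^{st}_T$ from $(\mathcal A,\emptyset)$ increase to their least fixpoints, $KK(T)$ and $\mathit{WF}(T)$. Both are consistent, and $KK(T)\preceq_{kn}\mathit{WF}(T)$. The pair $\mathit{WF}(T)$ is a fixpoint of $\mathcal D_T$, and every extension is an expansion.

A *query* is a literal $K\varphi$ or $\neg K\varphi$ with $\varphi$ propositional. In a pair $(P,S)$, the query $K\varphi$ is *true* if $P\models\varphi$, and $\neg K\varphi$ is *true* if $S\not\models\varphi$. A query true in $(P,S)$ holds in every structure between $S$ and $P$.

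Theories over the same atoms are *equivalent*, written $T\equiv T'$, if $D_T=D_{T'}$. In particular this holds when they are *propositionally equivalent*, that is, classically equivalent with modal atoms treated as new atoms.

We can now say what an improvement is. Let $\vdash$ be a relation between theories of some class and queries.

- It is a *KK-refinement* if it infers from $T$ every query true in $KK(T)$, and only queries that hold in all expansions of $T$. A *WF-refinement* is defined in the same way with $\mathit{WF}(T)$ and extensions.
- A refinement is *invariant* if equivalent theories of the class yield the same conclusions.
- A refinement is *robust* if it infers from $T$ every query true in $KK(T')$, respectively $\mathit{WF}(T')$, for any $T'\equiv T$ of any size or modal depth.

A refinement of either kind infers everything true in $KK(T)$ and nothing that fails in an extension of $T$. This lets our lower bounds treat both kinds together.

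A *promise problem* has positive and negative instances. A *separator* is a set containing all positive instances and no negative ones. The problem $\mathrm{GAP}_{WF}$ has as instances pairs $(T,\lambda)$ with $T$ flat and $\lambda$ a query. An instance is positive if $\lambda$ is true in $\mathit{WF}(T')$ for some $T'\equiv T$. It is negative if $\lambda$ fails in some extension of $T$. The problem $\mathrm{GAP}_{KK}$ uses $KK$ and expansions instead. Their separators are exactly the robust refinements on flat theories.

An instance of GAME is a circuit $R(y,z)$ with $y,z\in\{0,1\}^n$, $n\ge1$, viewed as a matrix with rows $y$ and columns $z$. It is positive if some row consists of ones, and negative if some column consists of zeros. Promise-$S_2^P$ is the class of promise problems that reduce to GAME in polynomial time, and $S_2^P$ consists of the languages among them. It is known that $\Delta_2^P\subseteq S_2^P$ [RS98]. A separator for GAME is *extensional* if membership depends only on $n$ and the function computed by $R$.

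## 3 FROM GAMES TO THEORIES

We let the agent's beliefs choose a column, and a possible world choose a row. Given $R$, let $T_R$ be the following flat theory over the atoms $g$ and $y_j,a_j,b_j$, for $1\le j\le n$:
$$\neg Kb_j\supset a_j,\qquad \neg Ka_j\supset b_j,\qquad g\vee R(y_1,\dots,y_n,Ka_1,\dots,Ka_n).$$
The formulas of the first two kinds are the usual device for making a choice, and we call their set $C$. For $v\in\{0,1\}^n$, let $B_v$ consist of the interpretations that make $a_j$ true whenever $v_j=1$ and $b_j$ true whenever $v_j=0$. Put
$$Q_v=\{I\in B_v: I(g)=\mathbf t\text{ or }R(I(y),v)=1\}.$$

**Lemma 3.1.** *Each $Q_v$ is an extension of $T_R$. The query $\neg Kg$ fails in $Q_v$ iff column $v$ consists of zeros.*

*Proof.* The set $Q_v$ contains an interpretation in which $a_j$ is true exactly when $v_j=1$, and $b_j$ exactly when $v_j=0$. So in every $P$ with $Q_v\subseteq P\subseteq B_v$, the atom $Ka_j$ has value $v_j$ and $Kb_j$ has value $1-v_j$. For such $P$ we therefore have $\mathcal D^l_{T_R}(P,Q_v)=Q_v$.

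The modal atoms occur positively in $C$, so $\mathcal D^l_{T_R}(P,Q_v)\subseteq B_v$ for every $P$. The greatest fixpoint of $\mathcal D^l_{T_R}(\cdot,Q_v)$ thus lies between $Q_v$ and $B_v$, and so equals $Q_v$. The second assertion is immediate. ∎

A row of ones can be exposed by a short rewriting.

**Lemma 3.2.** *If $R$ has a row of ones, then $\neg Kg$ is true in $KK(T')$ for some flat $T'$ propositionally equivalent to $T_R$.*

*Proof.* Let $u$ be the row. Let $I$ make $g$ false, give $y$ the value $u$, and make all $a_j,b_j$ true. Let $\chi_I$ be the conjunction of the literals true in $I$.

The interpretation $I$ satisfies $T_R$ whatever values the modal atoms take. Hence $T'=\{\chi_I\vee\theta:\theta\in T_R\}$ is propositionally equivalent to $T_R$. Clearly $I\in\mathcal D^u_{T'}(\mathcal A,\emptyset)$, so $I$ belongs to the second component of $KK(T')$. ∎

**Theorem 3.3.** *Let $\vdash$ be a refinement on flat theories that is robust, or invariant under propositional equivalence. Then $\{R:T_R\vdash\neg Kg\}$ is a separator for GAME. In the second case it is extensional.*

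*Proof.* Positive instances belong to the set by Lemma 3.2. Negative ones do not, by Lemma 3.1. If $R$ and $R'$ compute the same function, then $T_R$ and $T_{R'}$ are propositionally equivalent. ∎

Keeping the $\Delta_2^P$ bound of [DMT00] would therefore prove lower bounds that are, to our knowledge, open. Below, $\mathrm E^{\mathrm{NP}}$ denotes time $2^{O(n)}$ with an NP oracle.

**Theorem 3.4.** *Let $\vdash$ be as in Theorem 3.3.*

1. *If $\vdash$ is in $\Delta_2^P$, then $S_2^P=\Delta_2^P$, and some language in $\mathrm E^{\mathrm{NP}}$ needs circuits of size $\Omega(2^n/n)$ at all large lengths $n$.*
2. *If $\vdash$ is in $\Delta_2^P$ for inputs written without sharing, then for every $k$ some language in $\Delta_2^P$ has no unshared formulas of size $O(n^k)$.*

*Proof.* For the first part, GAME has a separator in $\Delta_2^P$, so $S_2^P=\Delta_2^P$. By padding, the exponential-time analogue $S_2\mathrm E$ is contained in $\mathrm E^{\mathrm{NP}}$. Li [Li24, Theorem 1.2], building on [CHR24], proved that $S_2\mathrm E$ contains a language of the stated circuit complexity.

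For the second part we adapt the Karp-Lipton argument for $S_2^P$, attributed to Sengupta in [Cai07]. All formulas here are unshared. Suppose every language in $\Delta_2^P$ has formulas of size $O(n^k)$.

Let $\psi(y,z)$ be a formula with $|y|=|z|=n$. Let $f(y)$ be the least $z$ with $\psi(y,z)=0$, or $0^n$ if there is none. Bit $i$ of $f(y)$ is a $\Delta_2^P$ predicate of $(\psi,y,i)$, so it has polynomial-size formulas. By balancing [Spi71], it is computed by a complete binary $\wedge/\vee$ tree of depth $d=O(\log|\psi|)$, with literals in $y$ or constants at the leaves.

Let $U_0$ be a formula of size $O(n)$ whose control variables select a literal in $y$ or a constant. Put
$$U_{i+1}=(U_i\wedge U_i')\vee\bigl(c\wedge(U_i\vee U_i')\bigr),$$
where $c$ is a new control variable and $U_i'$ is a copy of $U_i$ with new control variables. Then $U_d(y,x)$ has size $O(4^dn)$ and, as the controls $x$ vary, simulates every such tree. Consider
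$$R(y;x^1,\dots,x^n)=\psi\bigl(y,U_d(y,x^1),\dots,U_d(y,x^n)\bigr),$$
with dummy variables added to equalize the lengths.

If $\exists y\forall z\,\psi$ holds, $R$ is positive. Otherwise the controls computing $f$ form a column of zeros. Theorem 3.3 now gives $\Sigma_2^P=\Delta_2^P$. This contradicts Kannan's theorem that some language in $\Sigma_2^P$ has no circuits of size $O(n^k)$ [Kan82]. ∎

## 4 FROM THEORIES TO GAMES

We now show that GAME is the only obstacle. Fix a flat theory $T$ and a query $\lambda$, and write $D=D_T$. The two semantics are treated together by a parameter $e$. We take $e=0$ for $KK$ and expansions, and $e=1$ for $\mathit{WF}$ and extensions.

Let $K\psi_1,\dots,K\psi_m$ be the modal atoms of $T$ and $\lambda$, and put $F(Q)=\{i:Q\not\models\psi_i\}$. By flatness, $F(Q\cup Y)=F(Q)\cup F(Y)$. The set $F(Q)$ determines $D(Q)$ and the value of $\lambda$ in $Q$. Every $Q$ has a subset of size at most $m$ with the same value of $F$.

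Both $F$ and $m$ depend on syntax, so we need semantic substitutes. Write $Q\sim Q'$ if, for every $Y$, the structures $Q\cup Y$ and $Q'\cup Y$ have the same image under $D$ and give $\lambda$ the same value. This equivalence relation is preserved when the same set is added to both sides. Also, $F(Q)=F(Q')$ implies $Q\sim Q'$. The *rank* $r$ is the greatest length of a sequence $I_1,\dots,I_r$ such that
$$\{I_1,\dots,I_{j-1}\}\not\sim\{I_1,\dots,I_j\}\qquad(1\le j\le r).$$
It depends only on $D$ and $\lambda$.

**Lemma 4.1.**

1. *We have $r\le m$, and $r$ is computable in polynomial time with an NP oracle.*
2. *For every chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_N$ there are sets $X_k\subseteq S_k$, of total size at most $r$, with $X_1\cup\dots\cup X_k\sim S_k$ for all $k$.*

*Proof.* Each step of a sequence as above enlarges $F$, so $r\le m$. To certify $r\ge k$, guess a sequence of length $k$. For each step, guess a distinguishing set $Y$ and, unless $\lambda$ already distinguishes, an interpretation on which the two images under $D$ differ. Only $F(Y)$ matters, so $|Y|\le m$ suffices. Thus "$r\ge k$" is in NP.

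For the second part, suppose $X\subseteq Q$ and $X\sim X\cup\{I\}$ for all $I\in Q$. Adding the elements of $Q$ one at a time gives $X\sim Q$.

Now start with $X=\emptyset$ and treat $k=1,\dots,N$ in turn. While $X\not\sim S_k$, add some $I\in S_k$ with $X\not\sim X\cup\{I\}$, which exists by the previous observation. Let $X_k$ consist of the elements added at stage $k$. By the definition of rank, at most $r$ elements are added altogether. ∎

Two further lemmas will supply the winning moves. The first is the groundedness property of [BVD15].

**Lemma 4.2.** *If $Q$ is an extension of $T$ and $X\subseteq D(Q\cup X)$, then $X\subseteq Q$.*

*Proof.* By (1), $Q\cup X\subseteq D(Q)\cup D(Q\cup X)\subseteq\mathcal D^l_T(Q\cup X,Q)$. Apply (2). ∎

Next let $T'\equiv T$ be arbitrary. Let $(P_k,S_k)$ be the $k$th iterate from $(\mathcal A,\emptyset)$ of $\mathcal D_{T'}$ if $e=0$, and of $\mathcal D^{st}_{T'}$ if $e=1$. The sequence increases to a consistent pair, so $S_i\subseteq P_j$ for all $i,j$. When $e=1$, we have $S_{i+1}=\mathcal D^u_{T'}(P_i,S_{i+1})$, and (1) gives
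$$S_{i+1}\subseteq Y\subseteq P_i\quad\text{implies}\quad S_{i+1}\subseteq D(Y).\tag{3}$$

We have no short description of the sets $P_k$. The next lemma lets us replace a test of inclusion in $P_k$ by the test of being a model.

**Lemma 4.3.** *Let $M$ be a model of $T$ with $M\sim M\cup S_k$. Then $M\subseteq P_{k+1}$. Moreover:*

- *if $e=0$, then $S_{k+1}\subseteq D(M)$;*
- *if $e=1$, then $S_k\subseteq D(M)$ and $S_{k+1}\subseteq D(M\cup S_{k+1})$.*

*Proof.* For $i\le k$, adding $S_i$ to both sides gives $M\cup S_i\sim M\cup S_k\sim M$. Hence $D(M\cup S_i)=D(M)$.

Let $e=0$. We have $M\subseteq P_0$. If $M\subseteq P_i$ and $i\le k$, then (1) applied to $M\cup S_i$ gives $S_{i+1}\subseteq D(M)\subseteq P_{i+1}$. Since $M$ is a model, $M\subseteq P_{i+1}$. Induction up to $i=k$ proves the claims.

Let $e=1$. We have $S_0\subseteq D(M)$. Suppose $S_i\subseteq D(M)$ and $i\le k$, and put $M'=M\cup S_i$. Then
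$$M'\subseteq D(M)=D(M')\subseteq\mathcal D^l_{T'}(M',S_i).$$
By (2), $M\subseteq P_{i+1}\subseteq P_i$. By (3), $S_{i+1}\subseteq D(M\cup S_{i+1})$. If $i<k$, the last set is $D(M)$ and the induction continues. At $i=k$ we obtain the claims. ∎

We now define the game, for a bound $\ell\ge r$. *Prover* chooses a sequence $X_1,\dots,X_t$, with $t\ge0$, of nonempty structures of total size at most $\ell$. Simultaneously, *Refuter* chooses a structure $Z$ of size at most $\ell$. Put $Z_j=Z\cup X_1\cup\dots\cup X_j$. Refuter wins if either of the following holds, and Prover wins otherwise.

- **(R1)** For some $j$ with $1\le j\le t$, the structure $Z_{j-1}$ is a model of $T$ and $X_j\not\subseteq D(Z_{j-1+e})$.
- **(R2)** $Z_t$ is a model of $T$ in which $\lambda$ fails.

Intuitively, Prover lists worlds that the agent must consider possible, and Refuter offers a small sample of a counterexample. The semantics of Moore and Reiter differ only by the index $e$ in (R1).

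**Theorem 4.4.** *If $(T,\lambda)$ is a positive instance of the corresponding GAP problem, Prover has a move that beats every move of Refuter. If it is negative, Refuter has a move that beats every move of Prover.*

*Proof.* Let $T'$ witness that the instance is positive, and let $(P_N,S_N)$ be the limit of its iteration. Take $X_1,\dots,X_N$ from Lemma 4.1. Prover plays the nonempty sets among them, in order. Empty sets do not affect (R1) or (R2), so we keep them in the notation. For any $Z$ and all $k\le N$,
$$Z_k\sim Z\cup S_k=Z_k\cup S_k.$$

Suppose $Z_{k-1}$ is a model, and apply Lemma 4.3 to it. If $e=0$, then $X_k\subseteq S_k\subseteq D(Z_{k-1})$. If $e=1$, then
$$X_k\subseteq S_k\subseteq D(Z_{k-1}\cup S_k)=D(Z\cup S_k)=D(Z_k).$$
So (R1) fails. If $Z_N$ is a model, the same lemma gives $Z_N\subseteq P_{N+1}=P_N$. Then $\lambda$ holds in $Z_N\cup S_N$, which lies between $S_N$ and $P_N$, and hence in $Z_N$. So (R2) fails.

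Now let $\lambda$ fail in an expansion $Q$ (if $e=0$) or an extension $Q$ (if $e=1$). Refuter plays a set $Z\subseteq Q$ with $Z\sim Q$ and $|Z|\le r$, given by Lemma 4.1 with $N=1$. Every $Z'$ between $Z$ and $Q$ satisfies $Z'\sim Q$. Hence $D(Z')=Q$, and $Z'$ is a model in which $\lambda$ fails.

If all of Prover's sets are contained in $Q$, then (R2) holds. Otherwise take the least $j$ with $X_j\not\subseteq Q$. Then $Z_{j-1}$ is a model and $D(Z_{j-1})=Q$, which gives (R1) for $e=0$. For $e=1$ we have $D(Z_j)=D(Q\cup X_j)$, and this set does not contain $X_j$, by Lemma 4.2. ∎

Together with Section 3, this gives the main result.

**Theorem 4.5.** *For flat theories stored with shared subformulas, and for either kind of refinement:*

1. *$\mathrm{GAP}_{KK}$ and $\mathrm{GAP}_{WF}$ are complete for promise-$S_2^P$ under polynomial-time many-one reductions. In particular, a robust refinement in $\Delta_2^P$ exists iff GAME has a separator in $\Delta_2^P$.*
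2. *An invariant refinement in $\Delta_2^P$ exists iff GAME has an extensional separator in $\Delta_2^P$. The refinement can then also be taken robust. The same holds for $\Delta_2^P/\mathrm{poly}$.*

*Proof.* Lemmas 3.1 and 3.2 reduce GAME to both problems. Theorem 3.3 gives the "only if" direction of the second part.

For the converse, encode moves by strings of a common polynomial length, using a code that depends only on $\mathit{At}$ and $\ell$. Read invalid strings as empty moves. For an explicitly listed $Y$, one can decide $J\in D(Y)$ and evaluate $\lambda$ in $Y$ in polynomial time. So a circuit deciding whether Prover wins can be built in polynomial time. With $\ell=m$, Theorem 4.4 shows that this is a reduction to GAME.

With $\ell=r$, the reduction needs an NP oracle, but the function computed by the circuit depends only on $D_T$ and $\lambda$. Composing it with an extensional separator gives a robust and invariant refinement. ∎

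The argument for Prover uses only an increasing sequence of consistent pairs and the properties (1)–(3), with (2) needed only for $X\supseteq S$. These also hold for the ultimate approximation of $D_T$ [DMT02]. The refinements just constructed therefore include the conclusions of the corresponding ultimate semantics.

## 5 ALGORITHMS

We need a form of Cai's algorithm [Cai07] whose answer does not depend on how the circuit is written. We include a proof to make this property visible.

**Lemma 5.1.** *There are a polynomial $q$ and a polynomial-time algorithm $A(R,\rho)$ with an NP oracle, where $\rho\in\{0,1\}^{q(n)}$, that outputs "yes", "no" or "?" and has the following properties.*

1. *It never answers "no" on a positive instance or "yes" on a negative one.*
2. *Its answer depends only on $n$, $\rho$ and the function computed by $R$.*
3. *For every $R$, it answers "?" for at most a quarter of the strings $\rho$.*

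*Proof.* To *sample* from a nonempty $V\subseteq\{0,1\}^n$, choose a uniformly random affine map $h:\mathbb F_2^n\to\mathbb F_2^n$. Return the $u\in V$ for which $(h(u),u)$ is lexicographically least.

We claim that any $U\subseteq V$ with $|U|\le|V|/32$ contains the sample with probability at most $1/2$. We may assume $U\ne\emptyset$, so $|V|\ge32$. Choose $d$ with $4\le\mu=|V|2^{-d}<8$, and call $u$ *low* if $h(u)$ begins with $d$ zeros. Some element of $U$ is low with probability at most $\mu/32<1/4$. By pairwise independence and Chebyshev's inequality, no element of $V$ is low with probability at most $1/\mu\le1/4$. Outside these two events the sample is low and not in $U$. This proves the claim.

The algorithm starts with $V=\{0,1\}^n$ and performs $32n+1$ rounds of the following steps.

- If $V$ is empty, answer "no".
- Draw $2n+7$ independent samples $u_i$ from $V$, using bits of $\rho$.
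- If no column $v$ has $R(u_i,v)=0$ for all $i$, answer "yes".
- Otherwise take the least such $v$, and delete from $V$ every $u$ with $R(u,v)=0$.

If no round gives an answer, it outputs "?". The set $V$ is represented by the list of chosen columns, so each step takes polynomial time with an NP oracle.

A row of ones is never deleted, and a column of zeros prevents the answer "yes". This proves the first property. The second is clear from the description.

For the third, consider a column that would delete at most $|V|/32$ rows. It vanishes on all samples of the round with probability at most $2^{-2n-7}$. So the probability that such a column is ever chosen is at most $(32n+1)2^{-n-7}<1/4$. If none is chosen, the algorithm either answers within $32n$ rounds or empties $V$, since $2^n(31/32)^{32n}<1$. ∎

For a uniform deterministic algorithm we use a hypothesis customary in derandomization.

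**(H)** For some $\varepsilon>0$, a language in $\mathrm E^{\mathrm{NP}}$ needs circuits with SAT gates of size $2^{\varepsilon n}$ at all large lengths $n$.

Under (H), the generator of Klivans and van Melkebeek [KvM02] gives lists $L_s$ of $s$-bit strings, computable in time polynomial in $s$ with an NP oracle. For all large $s$, every circuit with SAT gates that has size at most $s$ (counting inputs) and accepts at least half of its inputs accepts a prefix of a string in $L_s$. Conditional derandomization of $S_2^P$ is known [SU06]. Here we must also preserve extensionality.

**Theorem 5.2.** *For flat theories and either semantics:*

1. *A randomized algorithm with an NP oracle runs in expected polynomial time on all inputs, always accepts positive instances of GAP, and always rejects negative ones.*
2. *There is a robust invariant refinement in $\Delta_2^P/\mathrm{poly}$.*
3. *Under (H), there is a robust invariant refinement in $\Delta_2^P$.*

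*Proof.* For the first part, reduce to GAME and run $A$ with fresh random strings until its answer is not "?".

For the other parts, we fix for each $n$ an infinite sequence of strings of length $q(n)$. We accept $R$ if the first answer other than "?" along this sequence is "yes". Provided such an answer always occurs, this is an extensional separator. By Theorem 4.5, it suffices to make the answer occur within polynomially many trials.

Choose the sequence at random. The probability that, for some $s$, a circuit with an $s$-bit description gets "?" in its first $s+1$ trials is at most $\sum_{s\ge1}2^s4^{-s-1}<1$. Fix a sequence for which this does not happen. For inputs of length $s$, the advice consists of the first $s+1$ strings for each $n\le s$.

Under (H), use instead the concatenation of $L_{q(n)},L_{q(n)+1},\dots$, with strings truncated to $q(n)$ bits. This sequence depends only on $n$. The predicate $A(R,\rho)\ne{?}$ has circuits with SAT gates of size polynomial in $|R|$. Hence a list of polynomial index contains a successful trial. ∎

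By the Karp-Lipton theorem relative to SAT [KL80], $\Sigma_2^P\subseteq\Delta_2^P/\mathrm{poly}$ collapses the polynomial hierarchy to its third level. Barring that collapse, the refinement in the second part is neither $\Sigma_2^P$-hard nor $\Pi_2^P$-hard.

A complete well-founded fixpoint identifies a unique extension [DMT00]. If some rewriting has such a fixpoint, that extension can be found with no randomness, advice or hypothesis.

**Theorem 5.3.** *Given a flat $T$, one can compute in deterministic polynomial time with an NP oracle a propositional formula defining a structure $Q^*$ such that $\mathit{WF}(T')\preceq_{kn}(Q^*,Q^*)$ for every $T'\equiv T$. In particular, if $\mathit{WF}(T')=(Q,Q)$ for some $T'\equiv T$, then $Q^*=Q$.*

*Proof.* Use the notation of Section 4 with $e=1$ and $\lambda=K\top$. Start with the model $M=\emptyset$ and repeat the following $m$ times.

- Let $Y$ be the union of all $X$ with $X\subseteq D(M\cup X)$.
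- Replace $Y$ by $Y\cap D(Y)$ until $Y$ is a model.
- Replace $M$ by a subset of $Y$ of size at most $m$ with $F(M)=F(Y)$. This is again a model.

Output $Q^*=D(M)$, defined by substituting in $T$ the values of its modal atoms in $M$.

Membership of $I$ in the initial $Y$ is in NP, since $X$ can be reduced to $I$ and at most $m$ other elements. A replacement that does not shrink $F(Y)$ produces a model, so there are at most $m+1$ replacements. Each intersects $Y$ with a propositionally defined set. The oracle therefore finds each $F(Y)$ and the required witnesses.

Suppose $F(S_k)\subseteq F(M)$ at the start of a round. By Lemma 4.3, $M'=M\cup S_k$ is a model. If $X\subseteq D(M\cup X)=D(M'\cup X)$, then
$$M'\cup X\subseteq D(M')\cup D(M'\cup X)\subseteq\mathcal D^l_{T'}(M'\cup X,S_k),$$
so $X\subseteq P_{k+1}$ by (2). By Lemma 4.3, $S_{k+1}$ is one such $X$. Thus initially $S_{k+1}\subseteq Y\subseteq P_k$, and (3) shows that the replacements preserve this. The round ends with $F(S_{k+1})\subseteq F(M)$.

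This holds for every $k$, and the increasing sequence $F(S_k)$ changes at most $m$ times. So at the end $F(S_N)\subseteq F(M)$, where $(P_N,S_N)=\mathit{WF}(T')$. Lemma 4.3 gives $M\subseteq P_N$. Since $(P_N,S_N)$ is a fixpoint of $\mathcal D_{T'}$, (1) places $D(M)=D(M\cup S_N)$ between $S_N$ and $P_N$. ∎

The algorithm does not decide whether a rewriting with a complete fixpoint exists. It does separate, in $\Delta_2^P$, the queries that some rewriting makes true from those that some rewriting makes false. The difficulty in Theorem 3.3 lies in knowing when to draw no conclusion.

## 6 THREE FURTHER DEMANDS

Call a refinement *pair-based* if, for each $T$, it infers exactly the queries true in some belief pair. Say that it *admits definitions* if
$$T\vdash\lambda\quad\text{iff}\quad T\cup\{w\leftrightarrow\chi\}\vdash\lambda$$
whenever $T$, $\lambda$ and the flat formula $\chi$ are over $\mathit{At}$, and $w$ is a new atom. The theory $\{q\leftrightarrow\neg Kp,\ r\leftrightarrow\neg Kq\}$, which motivates [BVD16, VBD25], consists of two such definitions.

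**Theorem 6.1.** *Let $\vdash$ be an invariant refinement of either kind. The following hold even for inputs written without sharing.*

1. *If $\vdash$ is defined on flat theories and is pair-based, it is $\Sigma_2^P$-hard.*
2. *If $\vdash$ is defined on all theories of modal depth at most two, it is $\Pi_2^P$-hard.*
3. *If $\vdash$ is defined on flat theories and admits definitions, it is $\Pi_2^P$-hard, even on Konolige's translations of default theories.*

*Proof.* Let $R(y,z)$ be an unshared formula, and write $Ka$ for $(Ka_1,\dots,Ka_n)$.

*Part 1.* If $\exists u\forall v\,R(u,v)$, then $T_R\vdash\neg Kg$ by Theorem 3.3. Conversely, suppose $T_R\vdash\neg Kg$, and let $(P,S)$ be the pair for $T_R$. Some $I\in S$ makes $g$ false. Then $T_R\vdash\neg K\neg\chi_I$, so $I$ belongs to every extension $Q_v$. Hence row $I(y)$ consists of ones.

*Part 2.* Let $N_R=C\cup\{\neg K\neg R(y,Ka)\supset g\}$. We show that $N_R\vdash Kg$ iff $\forall v\exists u\,R(u,v)$.

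Suppose column $v$ consists of zeros. Then $D_{N_R}(B_v)=B_v$. As in Lemma 3.1, $\mathcal D^l_{N_R}(P,B_v)\subseteq B_v$ for all $P$. So $B_v$ is an extension, and $Kg$ fails in it.

Suppose every column contains a one. Writing $(y=u)$ for the corresponding conjunction of literals, put
$$\eta=\Bigl(\bigwedge_{u\in\{0,1\}^n}\neg K\neg(y=u)\Bigr)\supset g.$$
A structure satisfying the antecedent of $\eta$ contains worlds with every value of $y$. It therefore satisfies $\neg K\neg R(y,Ka)$. Hence $N'=N_R\cup\{\eta\}$ is equivalent to $N_R$.

In the iteration of $\mathcal D_{N'}$, the set $S_1$ contains every interpretation making $g$ and all $a_j,b_j$ true. At the next step $\eta$ forces $P_2\models g$. So $Kg$ is true in $KK(N')$, and invariance gives $N_R\vdash Kg$. The large formula $\eta$ is used only in this argument and is not built by the reduction.

*Part 3.* We show that $T_R\vdash\neg Kg$ iff $\forall v\exists u\,R(u,v)$. One direction follows from Lemma 3.1.

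For the other, choose $f$ with $R(f(v),v)=1$ for all $v$. Express its bits by propositional formulas $f_j$, of any size. Take new atoms $w_1,\dots,w_n$, and let $\oplus$ denote exclusive or. Over the atoms $g,w_j,a_j,b_j$, put
$$T^*=C\cup\{g\vee R(w\oplus f(Ka),Ka)\}.$$
This is the theory of Section 3, with $w$ in place of $y$, for a matrix whose row $0^n$ consists of ones. So $T^*\vdash\neg Kg$. The theories
$$T^*\cup\{y_j\leftrightarrow(w_j\oplus f_j(Ka))\}_{j\le n}\qquad\text{and}\qquad T_R\cup\{w_j\leftrightarrow(y_j\oplus f_j(Ka))\}_{j\le n}$$
are propositionally equivalent. Add the definitions of the $y_j$, apply invariance, and remove the definitions of the $w_j$. This gives $T_R\vdash\neg Kg$.

Finally, take the default theory with the fact $g\vee R(y,z)$ and the defaults
$$\frac{\top:\neg b_j}{a_j},\qquad\frac{\top:\neg a_j}{b_j},\qquad\frac{a_j:}{z_j},\qquad\frac{\top:\neg a_j}{\neg z_j}.$$
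Konolige's translation keeps the fact and replaces $\frac{\alpha:\beta_1,\dots,\beta_k}{\gamma}$ by $K\alpha\wedge\bigwedge_i\neg K\neg\beta_i\supset\gamma$. The result is equivalent to $T_R\cup\{z_j\leftrightarrow Ka_j\}_{j\le n}$. It therefore yields $\neg Kg$ exactly when $T_R$ does. ∎

For KK-refinements, parts 2 and 3 are tight. Skeptical reasoning with expansions is invariant, admits definitions, applies at any modal depth, and is in $\Pi_2^P$. Table 1 summarizes the results.

| Requirement on an invariant refinement | Lower bound | Upper bound |
|---|---|---|
| flat theories | promise-$S_2^P$-hard (with sharing) | $\Delta_2^P/\mathrm{poly}$; $\Delta_2^P$ under (H) |
| flat theories, pair-based | $\Sigma_2^P$-hard | not considered |
| flat theories, admits definitions | $\Pi_2^P$-hard | $\Pi_2^P$ for KK-refinements |
| modal depth two | $\Pi_2^P$-hard | $\Pi_2^P$ for KK-refinements |

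*Table 1: The cost of syntax independence*

## 7 DISCUSSION AND FUTURE WORK

For flat theories, the cost of improving the approximations of [DMT00] up to equivalence is that of symmetric alternation. Under (H), the improvement stays within their original complexity class. Unless the polynomial hierarchy collapses, it must abandon belief pairs. A pair justifies $\neg K\varphi$ by one counterexample common to all extensions. The game accepts whenever a rewriting exposes such a counterexample, but it may also accept when different extensions have different counterexamples. That freedom lowers the complexity.

Our upper bounds apply to default logic through Konolige's translation. The theories $T_R$ are not in general translations of default theories, and we do not claim Theorem 3.3 for default logic alone.

Several questions remain. We do not know whether a separator for GAME in $\Delta_2^P$ can always be made extensional, which would merge the two conditions of Theorem 4.5. We do not know whether completeness holds without shared subformulas, although Theorem 3.4 gives an obstacle in that case too. Finally, the refinements of Theorem 5.2 decide each query separately. It would be useful to know whether their conclusions can be made closed under logical consequence at the same cost.
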